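\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\CMP}{\mathcal{CMP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Exactness for the Sparse Conic Reformulation of Structured QCQPs}
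\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabl has shown that a class of quadratically constrained quadratic problems with two-stage structure can be written as linear problems over a sparse analogue of the set-completely positive cone. His first proof applies a theory of faces of convex cones twice, once for the linear and once for the quadratic constraints. His second proof reduces the claim to Burer's dense reformulation by matrix completion. We give a proof that uses no auxiliary result and treats all constraints at once. A linear map into the plane sends the generators of the cone that come from feasible points to the origin, and all other nonzero generators into a half-plane that does not contain the origin. This identifies the feasible set of the conic problem, and with it the optimal value and all optimal solutions.
\end{abstract}

\section{Introduction}

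In \cite{gabl}, motivated by the scenario problems of two-stage stochastic optimization, Gabl studied the quadratically constrained quadratic problem (QCQP)
\begin{equation}\label{eq:qcqp}
\begin{split}
\min_{\z=(\x,\y_1,\dots,\y_S)}\quad & f(\z):=\x\T\m A\x+\mathbf a\T\x+\sum_{i=1}^S\left(\x\T\m B_i\y_i+\y_i\T\m C_i\y_i+\mathbf c_i\T\y_i\right)\\
\text{s.t.:}\quad & \m F_i\x+\m G_i\y_i=\rr_i,\quad i\in\irg1S,\\
& Q_j(\z)=0,\quad j\in\irg1K,\\
& \z\in\KK:=\KK_0\times\KK_1\times\dots\times\KK_S.
\end{split}
\end{equation}
Here $S\ge1$, the cones $\KK_0\subseteq\R^{n_1}$ and $\KK_1,\dots,\KK_S\subseteq\R^{n_2}$ are closed and convex, and each $Q_j$ is a polynomial of degree at most two. No $Q_j$ contains a product of an entry of $\y_i$ and an entry of $\y_k$ with $i\ne k$. We write $\FF$ for the feasible set of \eqref{eq:qcqp}.

Burer's reformulation \cite{burer09,burer12} turns such a problem into a linear one over a cone of matrices of order $1+n_1+Sn_2$, so that the number of variables is quadratic in $S$. The main result of \cite{gabl}, Theorem~8 of that paper, is an exact reformulation over a cone $\CMP$ whose number of variables is linear in $S$. It has two assumptions:
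\begin{itemize}
\item[(A1)] Each set $\FF_i:=\{(\x,\y_i)\in\KK_0\times\KK_i\colon \m F_i\x+\m G_i\y_i=\rr_i\}$ is nonempty and bounded.
\item[(A2)] If $(\x,\y_i)\in\FF_i$ for all $i\in\irg1S$, then $Q_j(\z)\ge0$ for all $j\in\irg1K$.
\end{itemize}

The proof in \cite{gabl} is built on the geometric framework of Kim, Kojima and Toh \cite{kkt}, which has since been developed further in \cite{akk23}. A second proof in \cite{gabl} passes through matrix completion, a point of view that is continued in \cite{gabl25}. The question behind the present note is how much of this theory the result needs.

\subsubsection*{Contribution}

We prove Gabl's theorem, under the same assumptions, from the definition of $\CMP$ alone. The proof is one sign check on a single generator of the cone. It needs no faces, dual cones, completions or induction. It also needs no preliminary result on the problem without quadratic constraints, and no proof that the lifted feasible set is bounded.

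The ingredients have precedents. Examining the terms of a completely positive decomposition is Burer's method \cite{burer09}. Constraints that are nonnegative wherever the preceding ones vanish form the hierarchy of copositivity of Arima, Kim and Kojima \cite{akk13}, which is the earlier work closest to ours. Summing nonnegative constraints into one is familiar from \cite{akk12,bmp}, and lexicographic descriptions of faces are due to Mart\'inez-Legaz \cite{ml}. What we add is the use of the lexicographic order to merge the successive stages of the known proofs.

\subsubsection*{Outline}

Section~\ref{sec:known} describes the existing proofs and explains why they proceed in stages. Section~\ref{sec:new}, which can be read independently of it, contains the definitions, the theorem with its proof, and two consequences.

\subsection*{Notation}

We keep the conventions of \cite{gabl}. Matrices are set in sans-serif, vectors in boldface and sets in calligraphic letters. The zero vector is $\oo$, the index set $\{1,\dots,k\}$ is $\irg1k$, and $\circ$ is the entrywise product. A list such as $(t,\x,\y_i)$ is read as a column vector, and $\|\cdot\|$ is the Euclidean norm. An infeasible problem has optimal value $+\infty$.

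\section{Existing approaches to exactness and why they take two stages}\label{sec:known}

The first proof in \cite{gabl} uses two theorems adapted from \cite{kkt}. One describes a bounded slice of a face of a convex cone as a convex hull of generators \cite[Theorem~6]{gabl}. The other recognizes faces by an induction along a chain of dual cones \cite[Theorem~7]{gabl}. Both are first applied to \eqref{eq:qcqp} without the $Q_j$, for which the recession cone of the lifted feasible set has to be computed. The resulting convex hull description carries (A2) over to the lifted space. Both theorems are then applied again, now to the full problem.

The second proof shows that the elements of $\CMP$ are the partial matrices that have a set-completely positive completion \cite[Theorem~9]{gabl}, and then quotes the dense reformulation. This moves the work into the proof of the latter, which also has stages. The terms of a decomposition are first shown to satisfy the linear equations, and are then revisited to enforce the quadratic ones \cite{burer09,burer12}. In \cite{akk13} and \cite[Theorem~1]{ph} the repetition becomes an induction. Part of the length of these dense proofs is due to their covering unbounded problems, which (A1) excludes.

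The stages arise because the linearized $Q_j$ need not be nonnegative on the whole cone. Adding a large multiple of the squared linear constraints does not repair this, even for one binary variable.

\begin{exmp}\label{ex:penalty}
Consider $x+y=1$ with $x,y\ge0$, and $Q(x,y)=x(1-x)$. Both (A1) and (A2) hold. At the point $(1+\varepsilon,0)$ we have
\[
\rho\,(x+y-1)^2+Q(x,y)=(\rho-1)\varepsilon^2-\varepsilon .
\]
For every $\rho\in\R$ this is negative when $\varepsilon>0$ is small.
\end{exmp}

We will therefore keep the two residuals as the coordinates of a point in the plane. The lexicographic order then plays the part of an infinite weight $\rho$.

\section{A one-stage approach to exactness}\label{sec:new}

\subsection{The lifting map $L$ and the cone $\CMP$}

Let $\VV$ be the vector space of $S$-tuples of symmetric matrices of order $1+n_1+n_2$ that share their leading principal block of order $1+n_1$. An element $[\m X]\in\VV$ assembles into an arrowhead matrix $\Gamma([\m X])$ of order $1+n_1+Sn_2$, which has zeros in the blocks that pair two different scenarios. The inner product $[\m M]\odot[\m X]$ is the Frobenius product of $\Gamma([\m M])$ and $\Gamma([\m X])$. Define
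\[
L(t,\z):=\left[\begin{pmatrix}t\\ \x\\ \y_i\end{pmatrix}\begin{pmatrix}t\\ \x\\ \y_i\end{pmatrix}\T\right]_{i\in\irg1S},
\qquad
\CMP:=\conv\{L(t,\z)\colon t\ge0,\ \z\in\KK\}.
\]
This is the cone $\CMP((\R_+\times\KK_0),\KK_1,\dots,\KK_S)$ of \cite{gabl}. We have $L(0,\oo)=0$, and $L(t,\z)=t^2L(1,\z/t)$ for $t>0$. So every element of $\CMP$ is a finite, possibly empty, sum of positive multiples of the \emph{normalized generators}
\[
L(1,\z)\ \text{ with }\z\in\KK,\qquad\qquad L(0,\z)\ \text{ with }\z\in\KK\setminus\{\oo\}.
\]

Since $[\m M]\odot L(t,\z)=(t,\z)\T\,\Gamma([\m M])\,(t,\z)$, the elements of $\VV$ represent exactly the quadratic forms in $(t,\z)$ that have no products across scenarios. As in \cite{gabl}, let $[\m H_0]$, $[\m F_i]$ and $[\m C]$ represent $t^2$, the squared residual of the $i$-th linear system, and the homogenization of $f$. Let $\hat Q_j\colon\VV\to\R$ be the linearization of $Q_j$. We will use only the defining identities
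\begin{equation}\label{eq:id}
\begin{aligned}
{[\m H_0]}\odot L(t,\z)&=t^2, &\qquad [\m F_i]\odot L(t,\z)&=\|\m F_i\x+\m G_i\y_i-t\,\rr_i\|^2,\\
{[\m C]}\odot L(1,\z)&=f(\z), & \hat Q_j(L(1,\z))&=Q_j(\z).
\end{aligned}
\end{equation}

\subsection{Main result: exactness via a map into the plane}

\begin{thm}[{Gabl \cite[Theorem~8]{gabl}}]\label{thm:main}
Under \textup{(A1)} and \textup{(A2)}, problem \eqref{eq:qcqp} is equivalent to
\begin{equation}\label{eq:conic}
\begin{split}
\min_{[\m X]\in\CMP}\quad & [\m C]\odot[\m X]\\
\textup{s.t.:}\quad & [\m H_0]\odot[\m X]=1,\\
& [\m F_i]\odot[\m X]=0,\quad i\in\irg1S,\\
& \hat Q_j([\m X])=0,\quad j\in\irg1K.
\end{split}
\end{equation}
More precisely, the feasible set of \eqref{eq:conic} is $\conv\{L(1,\z)\colon\z\in\FF\}$, the optimal values agree, and the minimizers of \eqref{eq:conic} are the convex combinations of the points $L(1,\z)$ for which $\z$ minimizes \eqref{eq:qcqp}.
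\end{thm}

\begin{proof}
By \eqref{eq:id}, the points $L(1,\z)$ with $\z\in\FF$ are feasible for \eqref{eq:conic}, and hence so are their convex combinations. For the converse, consider the linear map and the half-plane
\[
\Phi([\m X]):=\Big(\sum_{i=1}^S[\m F_i]\odot[\m X],\ \sum_{j=1}^K\hat Q_j([\m X])\Big),
\qquad
\PP:=\{(a,b)\colon a>0\ \text{ or }\ a=0<b\}.
\]
We evaluate $\Phi$ on a normalized generator, using \eqref{eq:id}.
\begin{itemize}
\item[(a)] \emph{If $\z\in\FF$, then $\Phi(L(1,\z))=(0,0)$.}
\item[(b)] \emph{If $\z\in\KK\setminus\FF$, then $\Phi(L(1,\z))\in\PP$.} If $\z$ violates a linear equation, the first coordinate is positive. Otherwise it is zero and some $Q_j(\z)\neq0$, so the second coordinate is positive by (A2).
\item[(c)] \emph{If $\z\in\KK\setminus\{\oo\}$, then $\Phi(L(0,\z))\in\PP$.} Choose $i$ with $(\x,\y_i)\ne\oo$ and a point $\w\in\FF_i$. If $\m F_i\x+\m G_i\y_i=\oo$, the ray $\w+\R_+(\x,\y_i)$ would lie in $\FF_i$, contrary to (A1). So the first coordinate is positive.
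\end{itemize}
The set $\PP$ is closed under sums and positive multiples. A positive combination of normalized generators is therefore mapped into $\PP$ as soon as one of its terms is of type (b) or (c). But a feasible $[\m X]$ is mapped to $(0,0)\notin\PP$. Hence
\[
[\m X]=\sum_l\lambda_lL(1,\z_l)\quad\text{with }\lambda_l>0,\ \z_l\in\FF,
\qquad\text{and}\qquad
\sum_l\lambda_l=[\m H_0]\odot[\m X]=1 .
\]
This proves the claim on the feasible set. The objective value of such a convex combination is the average $\sum_l\lambda_lf(\z_l)$, which gives the claims on optimal values and minimizers.
\end{proof}

The proof includes the case $\FF=\emptyset$, in which both problems are infeasible. Otherwise both minima are attained, because $\FF$ is compact.

\begin{rem}
Reading the two coordinates of $\Phi$ one after the other along a decomposition gives back the termwise argument of \cite{burer09,akk13}, transferred to $\CMP$ and cut down to the bounded case. Compared with that specialization the gain is modest: two passes become one, and (A1) and (A2) are used independently of each other. Compared with the two proofs in \cite{gabl}, all of the auxiliary theory described in Section~\ref{sec:known} is removed.
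\end{rem}

\begin{rem}
Step (b) is the only use of (A2), and step (c) is the only use of (A1). Neither assumption can be dropped. To see this, let $S=K=1$, $\KK=\R_+^2$ and $f(x,y)=-x^2$.
\begin{itemize}
\item With the equation $x+y=1$ and $Q_1=x-y$, only (A2) fails. Problem \eqref{eq:qcqp} has value $-1/4$, whereas $\frac12L(1,(1,0))+\frac12L(1,(0,1))$ is feasible for \eqref{eq:conic} with value $-1/2$.
\item With the equation $y=0$ and $Q_1=x$, only (A1) fails. Problem \eqref{eq:qcqp} has value $0$, whereas $L(1,(0,0))+sL(0,(1,0))$ is feasible for \eqref{eq:conic} with value $-s$, for every $s\ge0$.
\end{itemize}
\end{rem}

\subsection{Two consequences of the proof}

Gabl points out that his geometric proof also exhibits a face of $\CMP$. The short proof retains this information.

\begin{cor}
Under \textup{(A1)} and \textup{(A2)}, the set $\JJ$ of all $[\m X]\in\CMP$ that satisfy the $S+K$ homogeneous equations of \eqref{eq:conic} is a face of $\CMP$.
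\end{cor}

\begin{proof}
By (a)--(c), $\Phi$ maps $\CMP$ into $\PP\cup\{(0,0)\}$, and every element of $\CMP\cap\ker\Phi$ is a sum of positive multiples of generators of type (a). Thus $\JJ=\CMP\cap\ker\Phi$. Two points of $\PP\cup\{(0,0)\}$ sum to the origin only if both vanish. So if the sum of two elements of $\CMP$ lies in $\JJ$, then both of them do.
\end{proof}

In \cite{gabl} the constraints are finally rewritten in Burer's format by an appeal to \cite[Proposition~3]{burer12}. That result is not needed either. Write $\m M_i:=(\m F_i\ \ \m G_i)$, and denote the $i$-th component of an element $[\m X]$ with $[\m H_0]\odot[\m X]=1$ by
$\left(\begin{smallmatrix}1&\w_i\T\\ \w_i&\m W_i\end{smallmatrix}\right)$.

\begin{cor}
Under \textup{(A1)} and \textup{(A2)}, the feasible set of \eqref{eq:conic} does not change if the equations $[\m F_i]\odot[\m X]=0$ are replaced by
\begin{equation}\label{eq:burer}
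\m M_i\w_i=\rr_i,\qquad \diag(\m M_i\m W_i\m M_i\T)=\rr_i\circ\rr_i,\qquad i\in\irg1S .
\end{equation}
\end{cor}

\begin{proof}
The linear equations \eqref{eq:burer} hold at $L(1,\z)$ for every $\z\in\FF$. By Theorem~\ref{thm:main} they hold on the whole feasible set of \eqref{eq:conic}. Conversely, they imply
\[
[\m F_i]\odot[\m X]=\|\rr_i\|^2-2\,\rr_i\T\m M_i\w_i+\Tr(\m M_i\m W_i\m M_i\T)=\|\rr_i\|^2-2\|\rr_i\|^2+\|\rr_i\|^2=0.\qedhere
\]
\end{proof}

\section*{Conclusion}

The sparse reformulation is exact because every normalized generator that does not come from a feasible point has a lexicographically positive residual, and such residuals cannot cancel. The arrowhead structure serves only to make the data linear in $L(t,\z)$. The argument does rely on all scenarios sharing one decomposition, as they do by the definition of $\CMP$. It therefore leaves open the question that motivated \cite{gabl}, namely why the relaxation with a separate conic constraint for each scenario performs so well in practice.

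\end{document}
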